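# A Dimension Count for the Capacity of Linear Ensemble Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guermeur showed that the linear combiners of $N$ classifiers with $Q$ categories have a Natarajan dimension with margin $\gamma$ of at most $\binom{Q}{2}\frac{NQ}{4\gamma^2}$. We derive this theorem, with the same constant and for every margin, from the linear independence of a family of linear forms. The proof takes a few lines and needs no lemma, no norm estimate and no probability. It also yields the smaller bound $(Q-1)(N(Q-1)+1)$, which is the exact value of the dimension for small margins.

**Keywords:** Linear combiners, Margin Natarajan dimension, Linear independence.

## 1 Introduction

A combiner of classifiers has to be trained, and its capacity governs the amount of data this requires. For the linear combiners with which he merged multi-class support vector machines (M-SVMs), Guermeur bounded this capacity in Theorem 1 of [6]. Generalized VC dimensions of a linear regression combiner had been considered earlier in [7]. The proof in [6] first extracts, by the pigeonhole principle, shattered points that share a pair of categories. It bounds the norms of their signed sums from below, using the Cauchy-Schwarz inequality and a maximization over the polytope of parameters. It then bounds one of these norms from above by averaging over random signs. The theorem can also be deduced from the bound for M-SVMs stated in [5], but that bound rests on the same scheme, adapted from Bartlett and Shawe-Taylor [2]. We know of no proof in the literature that avoids it.

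We show that all these steps can be dropped. Since the outputs are probabilities, nothing is shattered when $\gamma > \frac12$, and when $\gamma \leqslant \frac12$ a count of the parameters already gives the bound. The tool used for the count is classical. It is the linear dependence argument that bounds the VC dimension and the pseudo-dimension associated with a vector space of functions (see [4] and Chapter 11 of [1]). For the Natarajan dimension without margin, a bound by the number of parameters is due to Daniely and Shalev-Shwartz [3, Theorem 7]. The closest argument to ours is that of Liu and Li [8, Lemma 1], who prove the independence of the same linear forms in that setting. These two results do not allow for the biases present in the definition of the margin dimension. Our contribution is the observation that, once the biases are cancelled, a single inequality gives both the independence and the restriction on $\gamma$, and hence the whole theorem. Section 2 recalls the definitions. Section 3 gives the proof and then shows that the count is sharp. Section 4 concludes.

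## 2 Linear ensemble methods

The framework is that of [6]. Two integers $N \geqslant 1$ and $Q \geqslant 2$ are fixed throughout.

### 2.1 Class of functions

Each of the $N$ classifiers returns a point of the simplex $U_Q = \{ p \in \mathbb{R}_+^Q : \sum_{k=1}^Q p_k = 1 \}$. The input of a combiner is thus a vector $u = (u^{(j)}_l)_{1 \leqslant j \leqslant N,\, 1 \leqslant l \leqslant Q}$ of $U_Q^N \subset \mathbb{R}^{NQ}$.

**Definition 1 (linear combiners).** Let $V_{N,Q}$ be the set of families $\beta = (\beta_k)_{1 \leqslant k \leqslant Q}$ of vectors $\beta_k = (\beta_{kjl})_{j,l} \in \mathbb{R}_+^{NQ}$ for which the sums $c_j = \sum_{k=1}^Q \beta_{kjl}$ do not depend on $l$ and satisfy $\sum_{j=1}^N c_j = 1$. The class $\mathcal{G}_\beta$ consists of the functions

$$g_\beta : u \in U_Q^N \mapsto \left(\beta_k^T u\right)_{1 \leqslant k \leqslant Q}, \qquad \beta \in V_{N,Q}.$$

The components of $g_\beta(u)$ are nonnegative and add up to $\sum_j c_j = 1$, so they lie in $[0,1]$. Let $\mathcal{F}$ be the vector space of the restrictions to $U_Q^N$ of the linear forms on $\mathbb{R}^{NQ}$, and let $d$ be its dimension. Then $\mathcal{G}_\beta \subset \mathcal{F}^Q$ and $d \leqslant NQ$.

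### 2.2 Capacity measure

**Definition 2 ($\Delta$ operator).** For a function $g = (g_k)_{1 \leqslant k \leqslant Q}$ with values in $\mathbb{R}^Q$, the components of $\Delta g$ are

$$\Delta g_k = \frac12 \left( g_k - \max_{l \neq k} g_l \right).$$

The image of $\mathcal{G}_\beta$ under this operator is written $\Delta\mathcal{G}_\beta$.

**Definition 3 (Natarajan dimension with margin $\gamma$).** Let $\gamma > 0$. The class $\Delta\mathcal{G}_\beta$ *$\gamma$-N-shatters* a set of $n$ points $u_1, \dots, u_n$ of $U_Q^N$ if one can choose categories $k_i < l_i$ and real biases $b_i$ $(1 \leqslant i \leqslant n)$ with the following property. For every $y \in \{-1,1\}^n$, some $g_y \in \mathcal{G}_\beta$ satisfies

$$\forall i \in [\![1,n]\!], \quad \begin{cases} \Delta g_{y,k_i}(u_i) - b_i \geqslant \gamma & \text{if } y_i = 1, \\ \Delta g_{y,l_i}(u_i) + b_i \geqslant \gamma & \text{if } y_i = -1. \end{cases}$$

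The supremum of the cardinalities of such sets is $\text{N-dim}(\Delta\mathcal{G}_\beta, \gamma)$.

## 3 Sample complexity of the combiners

### 3.1 Upper bound

**Theorem 1 (Theorem 1 in [6]).**

$$\forall \gamma \in \mathbb{R}_+^*, \quad \text{N-dim}\left(\Delta\mathcal{G}_\beta, \gamma\right) \leqslant \binom{Q}{2} \frac{NQ}{4\gamma^2}. \tag{1}$$

*Proof.* Take a $\gamma$-N-shattered set of $n \geqslant 1$ points, with the notation of Definition 3. Define $n$ linear forms on $\mathcal{F}^Q$ by

$$L_i(g) = \frac12 \left( g_{k_i}(u_i) - g_{l_i}(u_i) \right).$$

Since $\Delta g_{k_i}(u_i) \leqslant L_i(g)$ and $\Delta g_{l_i}(u_i) \leqslant -L_i(g)$, shattering gives $y_i \left( L_i(g_y) - b_i \right) \geqslant \gamma$. Adding the same inequality for $-y$ cancels the bias:

$$\forall y \in \{-1,1\}^n, \ \forall i \in [\![1,n]\!], \quad y_i \, L_i\left(g_y - g_{-y}\right) \geqslant 2\gamma. \tag{2}$$

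The outputs of a combiner lie in $[0,1]$, so $|L_i| \leqslant \frac12$ on $\mathcal{G}_\beta$, and (2) forces $2\gamma \leqslant 1$.

Inequality (2) also makes the $L_i$ linearly independent. Indeed, if $\sum_i a_i L_i = 0$, choosing $y$ such that $a_i = |a_i| y_i$ for all $i$ gives

$$0 = \sum_{i=1}^n a_i L_i\left(g_y - g_{-y}\right) \geqslant 2\gamma \sum_{i=1}^n |a_i|.$$

Their common kernel therefore has dimension $Qd - n$. It contains the $d$-dimensional space $\{(f, \dots, f) : f \in \mathcal{F}\}$, so

$$n \leqslant (Q-1)\, d. \tag{3}$$

As $Q - 1 \leqslant \binom{Q}{2}$, $d \leqslant NQ$ and $1 \leqslant \frac{1}{4\gamma^2}$, this implies (1). ∎

### 3.2 Sharpness of the dimension count

This subsection is not needed for Theorem 1. Its purpose is to show that the intermediate bound (3) is attained.

The space $\mathcal{F}$ contains the constants, because $\sum_l u^{(1)}_l = 1$ on $U_Q^N$. It is thus the space of affine functions on a polytope of dimension $N(Q-1)$, and $d = N(Q-1)+1$.

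**Proposition 1.** *For every $\gamma > 0$,*

$$\text{N-dim}\left(\Delta\mathcal{G}_\beta, \gamma\right) \leqslant (Q-1)\left(N(Q-1)+1\right). \tag{4}$$

*There is a $\gamma_0 > 0$, depending only on $N$ and $Q$, such that equality holds for all $\gamma \in (0, \gamma_0]$.*

To obtain equality, we perturb a function whose two highest scores at each point are those of the two candidate categories. The same device is used without margin in [8, Proposition 1].

*Proof.* Inequality (4) is (3). For the converse, consider the function $g^0$ given by

$$g^0_k(u) = \frac{1 + 2\delta_{k,Q} + u^{(1)}_k}{Q+3},$$

where $\delta$ denotes the Kronecker delta. It is equal to $g_{\beta^0}$ for

$$\beta^0_{kjl} = \frac{1}{Q+3} \left( \frac{1 + 2\delta_{k,Q}}{N} + \delta_{j,1}\delta_{k,l} \right).$$

These coefficients are strictly positive. Their sums over $k$ are $c_j = \frac{1}{Q+3}\left(\frac{Q+2}{N} + \delta_{j,1}\right)$, so $\beta^0 \in V_{N,Q}$.

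The sets $O_k = \{ u \in U_Q^N : u^{(1)}_k > \frac12 \}$, for $1 \leqslant k \leqslant Q-1$, are pairwise disjoint, nonempty and open in $U_Q^N$. On $O_k$, the components $k$ and $Q$ of $g^0$ both strictly exceed all the remaining ones. Choose $d$ affinely independent points in each $O_k$, and call the $n = (Q-1)d$ points obtained $u_1, \dots, u_n$. For $u_i \in O_k$, set $(k_i, l_i) = (k, Q)$, define $L_i$ as above, and set $b_i = L_i(g^0)$.

Let $y \in \{-1,1\}^n$. An affine function can take arbitrary values at affinely independent points. Hence, for each $k < Q$, there is a vector $w_{y,k} \in \mathbb{R}^{NQ}$ such that $w_{y,k}^T u_i = y_i$ whenever $u_i \in O_k$. Put $w_{y,Q} = 0$ and

$$\forall k \in [\![1,Q]\!], \quad \beta_{y,k} = \beta^0_k + 2\gamma \left( w_{y,k} - \frac1Q \sum_{r=1}^Q w_{y,r} \right).$$

This perturbation leaves the sums $c_j$ unchanged. There are finitely many pairs $(y,i)$, so there is a $\gamma_0 > 0$ such that, for all $\gamma \in (0,\gamma_0]$ and all $y$:

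- the coefficients of $\beta_y$ remain positive, so that $g_y = g_{\beta_y}$ belongs to $\mathcal{G}_\beta$;
- for every $i$, the two largest components of $g_y(u_i)$ remain those of indices $k_i$ and $l_i$.

It follows that

$$\Delta g_{y,k_i}(u_i) = -\Delta g_{y,l_i}(u_i) = L_i(g_y) = b_i + \gamma y_i,$$

and the $n$ points are $\gamma$-N-shattered. ∎

In the protein secondary structure experiment of [6], $N = 4$ and $Q = 3$. The right-hand side of (1) is then $9/\gamma^2$, which is $36$ for $\gamma = \frac12$ and $900$ for $\gamma = \frac1{10}$. By Proposition 1, the dimension never exceeds $18$, and it equals $18$ for small margins.

## 4 Conclusions and open question

The capacity bound for the linear combiners follows from two properties of their component functions: they belong to a vector space of dimension at most $NQ$, and they take their values in $[0,1]$. The resulting proof also shows that the margin Natarajan dimension stays bounded as $\gamma$ tends to $0$, and its limit is exactly $(Q-1)(N(Q-1)+1)$. The argument relies on the finite dimension of the model, so it does not replace the norm-based analysis of [2, 5] for kernel machines. We leave open the exact value of the dimension for margins between $\gamma_0$ and $\frac12$.

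## References

1. M. Anthony and P.L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
2. P.L. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In B. Schölkopf, C.J.C. Burges, and A. Smola, editors, *Advances in Kernel Methods: Support Vector Learning*, pages 43–54. The MIT Press, 1999.
3. A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT'14*, 2014. arXiv:1405.2420.
4. R.M. Dudley. Central limit theorems for empirical measures. *The Annals of Probability*, 6(6):899–929, 1978.
5. Y. Guermeur. Scale-sensitive $\Psi$-dimensions: the capacity measures for classifiers taking values in $\mathbb{R}^Q$. arXiv:0706.3679, 2007.
6. Y. Guermeur. Ensemble methods of appropriate capacity for multi-class support vector machines. In *SMTDA'10*, 2010. HAL: hal-00597118.
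7. Y. Guermeur, H. Paugam-Moisy, and P. Gallinari. Multivariate linear regression on classifier outputs: a capacity study. In *ICANN'98*, 1998. HAL: hal-01617494.
8. J. Liu and B. Li. Exact Natarajan dimension of homogeneous multiclass linear predictors. arXiv:2611.12058, 2026.
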